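# A short proof of the asymptotic error bound for an adaptive significance threshold in massive multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns Cheng's adaptive significance threshold for a large number of simultaneous tests. Cheng's main theorem bounds the asymptotic erroneous rejection ratio (ERR) of the threshold. ERR is a product of two factors in $[0,1]$, and we show that each half of the theorem follows in a few lines by keeping only one factor. When some null hypotheses are false, the theorem's dependence assumption and its assumption on the upper envelope of the P value distributions are both unnecessary. The same inequality applies to the data-driven threshold, for which the published argument has a gap. We recover the bound asserted for that threshold under a moment condition of any order above two, and show that order two is insufficient for general plug-in estimators.

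## 1. Introduction

A study that tests thousands of hypotheses needs a P value cutoff and a measure of the false positive errors incurred at that cutoff. Benjamini and Hochberg [1] measure these errors by the false discovery rate and control it at a level fixed in advance. Storey [9] shows that, in an independent mixture model, the positive false discovery rate is a ratio of expected rejection counts. Genovese and Wasserman [4] weigh false discoveries against false nondiscoveries, and Cheng *et al.* [3] give criteria that select the cutoff from the P values themselves.

Cheng [2] obtains an adaptive threshold in closed form and analyzes it through the *erroneous rejection ratio* (ERR). The main result, Theorem 4.1 of [2], has two parts. If every null hypothesis is true, the ERR is asymptotically at most the error level of the Bonferroni threshold for independent tests. Otherwise it is bounded by an explicit multiple of a power of the number of tests. We know of no proof other than the original one. That proof bounds both factors of ERR together, using positive orthant dependence and the upper envelope of the marginal distributions. For the second part it then expands the envelope near zero, finds the limit of the resulting probability bound, and expands the other factor.

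This note has two aims. The first is to prove Theorem 4.1 of [2] in full without the joint bound, the envelope or that limit calculation. The simplification comes from removing steps, and the ingredients that remain are known. The first part is the product bound associated with Šidák [8], as in [2]. Cheng also remarks that the second part holds for the ratio of expected counts under any dependence, and omits the false rejections from the denominator in the proof of Theorem 4.2 of [2]. Our point is that this omission already proves the second part for ERR itself.

The second aim is to apply the same inequality to the companion Theorem 4.2 of [2], in which the threshold is estimated. The published proof treats the P values as though conditioning on the estimated threshold left their distributions unchanged. This is false in general; see Hemerik and Koning [6] and Koning [7]. We prove the asserted bound under an additional moment condition, and a weaker bound without it. The main theorem does not depend on this material.

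Section 2 defines ERR and records the inequality. Section 3 states the results, with two examples that explain their hypotheses, and Section 4 contains concluding remarks. The proofs are in the Appendix and use no result of [2].

**Notation.** Limits are taken as $m\to\infty$ unless stated otherwise, and $u_m\simeq v_m$ means $u_m/v_m\to1$. A cumulative distribution function is called a cdf, $\|\cdot\|_1$ is the $L^1$ norm on $[0,1]$, and a hat marks an estimator. The dependence of parameters on $m$ is often suppressed.

## 2. Erroneous rejection ratio

Let $P_1,\dots,P_m$ be P values. Of these, $m_0$ belong to true null hypotheses and are uniform on $(0,1)$. The other $m_1=m-m_0$ have cdf's $F_i(t)\ge t$, whose average is denoted by $H_m$. Put $\pi_0:=m_0/m$. No smoothness of the $F_i$ will be needed.

For a threshold $T$, constant or random, the hard-thresholding procedure $HT(T)$ rejects the $i$th null hypothesis when $P_i\le T$. Let $V(T)$ and $S(T)$ count its false and correct rejections, and let $R(T):=V(T)+S(T)$. Following [2], define

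$$
ERR(T):=\frac{E[V(T)]}{E[R(T)]}\,\Pr(R(T)>0).
$$

Both factors lie in $[0,1]$, and $R\ge S$. Hence

$$
ERR(T)\le\Pr(R(T)>0)\qquad\text{and, if } m_1>0,\qquad ERR(T)\le\frac{E[V(T)]}{E[S(T)]}. \tag{2.1}
$$

For a constant $\alpha\in(0,1]$, summing indicators gives, under any dependence,

$$
E[V(\alpha)]=m_0\alpha,\qquad E[S(\alpha)]=m_1H_m(\alpha). \tag{2.2}
$$

## 3. Adaptive significance threshold

### 3.1. The calibrated threshold

Fix $\alpha_0>0$. For $0<x\le1\le y$ set

$$
A(x,y):=\frac{\alpha_0\,y}{4^{1/3}x}\left[\frac{(y+1)^{1+1/y}}{xy}\right]^{y/(2y+1)},\qquad B(x,y):=\frac{y+2x^2}{2y+1}.
$$

The threshold of [2] is

$$
\alpha^*_{cal}:=A(\pi_0,\gamma)\,m^{-B(\pi_0,\gamma)}, \tag{3.1}
$$

where $\gamma$ is the exponent of the *convex backbone*, defined as follows.

Let $Q_m$ be the quantile function of the cdf $\pi_0t+(1-\pi_0)H_m(t)$. If $Q_m$ is the identity, put $\tau=0$ and $\gamma=1$. Otherwise let $\tau\in(0,1)$ be the maximizer of $u-\min\{Q_m(u),u\}$, assumed unique, and put $b:=(1-Q_m(\tau))/(1-\tau)$. The backbone equals $au^\gamma+du$ on $[0,\tau]$ and $1-b(1-u)$ on $[\tau,1]$. Its parameters minimize the $L^1$ distance to $Q_m$ subject to

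$$
\gamma\ge1,\quad a\ge0,\quad 0\le d\le1,\quad a\tau^\gamma+d\tau=Q_m(\tau),\quad a\gamma\tau^{\gamma-1}+d=b. \tag{3.2}
$$

The main theorem uses only two facts about this construction:

$$
B(\pi_0,\gamma)\ge\tfrac13,\qquad\text{and}\qquad \alpha^*_{cal}=\alpha_0/m\ \text{ when }\pi_0=1. \tag{3.3}
$$

The first holds because $\gamma\ge1$. The second holds because $\pi_0=1$ gives $\gamma=1$, while $A(1,1)=\alpha_0$ and $B(1,1)=1$.

### 3.2. Asymptotic ERR of $HT(\alpha^*_{cal})$

The two distributional assumptions of [2] are as follows.

**Definition 3.1.** The P values are *positively orthant dependent* if

$$
\Pr\Big(\min_{i\le m}P_i>\alpha\Big)\ge\prod_{i=1}^m\Pr(P_i>\alpha)\qquad\text{for all }\alpha\in[0,1].
$$

**Definition 3.2.** Let $\overline F_m$ be the pointwise maximum of the $m$ marginal cdf's. The P values are *asymptotically stable* if there are positive constants $\psi_*,\psi^*,\beta_*,\beta^*,\xi,\eta$ and, for large $m$, numbers $\psi_m\in[\psi_*,\psi^*]$, $\beta_m\in[\beta_*,\beta^*]$, $\xi_m\in[\xi,1]$ and $\eta_m\in[\eta,1]$ such that, whenever $0<t_m\to0$,

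$$
H_m(t_m)\simeq\psi_m t_m^{\xi_m}, \tag{3.4}
$$

$$
\overline F_m(t_m)\simeq\beta_m t_m^{\eta_m}. \tag{3.5}
$$

Condition (3.4) is void when $m_1=0$.

Definition 4.2 of [2] writes only "$t\to0$". The sequential meaning above is the one announced just before that definition and used in the proofs there. Example 3.1 shows that the theorem is false if the expansions are required only for each fixed $m$.

**Theorem 3.1.** *In each of the following cases there are numbers $\Psi_m$ such that $ERR(\alpha^*_{cal})\le\Psi_m$ for large $m$.*

(a) *If $\pi_0=1$ for all $m$ and the P values are positively orthant dependent for large $m$, then $\Psi_m\to1-e^{-\alpha_0}$.*

(b) *If (3.4) holds, and $\pi_0<1$ and $A(\pi_0,\gamma)\le\overline A<\infty$ for large $m$, then under arbitrary dependence*

$$
\Psi_m\simeq\frac{\pi_0}{1-\pi_0}\,\psi_*^{-1}\,[A(\pi_0,\gamma)]^{1-\xi_m}\,m^{-(1-\xi_m)B(\pi_0,\gamma)}.
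$$

The proof is in the Appendix.

These are exactly the conclusions of Theorem 4.1 of [2], where positive orthant dependence, (3.4) and (3.5) are assumed throughout. The envelope condition (3.5) is thus superfluous in both parts, and each of the other two assumptions is needed in only one.

**Example 3.1.** Take independent P values, with true null hypotheses at the odd indices and

$$
F_{2j}(t)=(1-j^{-1})(2t-t^2)+j^{-1}\big[1-(1-t)^{2j+2}\big],\qquad j\ge1.
$$

Every $F_{2j}$ has slope $4$ at zero. For each fixed $m\ge2$, both $H_m(t)$ and $\overline F_m(t)$ are therefore equivalent to $4t$ as $t\to0$. If this sufficed, part (b) would give the limiting bound $1/4$. The Appendix verifies that $A(\pi_0,\gamma)$ is bounded and yet $ERR(\alpha^*_{cal})\to1/3$.

### 3.3. Data-driven threshold

In [2] the backbone is also fitted to a spline-smoothed empirical quantile function in place of $Q_m$. The fit yields $\widehat\gamma$ and $\widehat\pi_0:=1/\widehat b$. Put

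$$
\widehat A:=A(\widehat\pi_0,\widehat\gamma),\qquad \widehat\alpha:=\widehat A\,m^{-B(\widehat\pi_0,\widehat\gamma)}.
$$

Whatever function is fitted, $\tau>0$ implies $Q_m(\tau)<\tau$, and then (3.2) gives

$$
1\le b\le\gamma(a\tau^{\gamma-1}+d)=\gamma\,Q_m(\tau)/\tau\le\gamma.
$$

For $\tau=0$ we have $b=\gamma=1$. Consequently $(\widehat\pi_0,\widehat\gamma)$ takes values in

$$
D:=\{(x,y):0<x\le1,\ xy\ge1\}.
$$

We use no other property of the estimators.

Write $a_m:=E[\widehat A^{\eta_m}]$, $a_{1m}:=E[\widehat A]$ and $a_{2m}:=E[\widehat A^{\xi_m}]$. Theorem 4.2 of [2] assumes that these moments are finite and that Definitions 3.1 and 3.2 hold. It asserts that $ERR(\widehat\alpha)\le\Psi_m$ with

$$
\Psi_m\simeq
\begin{cases}
K_m, & \text{if }\pi_0=1\text{ for all }m,\\[4pt]
\dfrac{\pi_0}{1-\pi_0}\,\dfrac{a_{1m}}{a_{2m}}\,\psi_*^{-1}K_m\,m^{\varepsilon'_m-\varepsilon_m}, & \text{if }\pi_0<1\text{ for large }m,
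\end{cases} \tag{3.6}
$$

for some $\delta_m\in[\eta/3,\eta]$, $\varepsilon_m\in[1/3,1]$ and $\varepsilon'_m\in[\xi_m/3,\xi_m]$. Here $K_m:=1-(1-\beta^*a_mm^{-\delta_m})^m$. The argument in [2] applies (2.2) conditionally on $\widehat\alpha$, although $\widehat\alpha$ is a function of the same P values. The next theorem avoids conditioning.

**Theorem 3.2.** *Let the P values be asymptotically stable and arbitrarily dependent, and let $(\widehat\pi_0,\widehat\gamma)$ be any statistic with values in $D$. Fix $r\in[1,3]$, and put $\kappa:=r/(2r+2)$ and $M_m:=E[\widehat A^{\,r}]$.*

(a) *If $\pi_0<1$ and $M_m<\infty$ for large $m$, then for large $m$*

$$
ERR(\widehat\alpha)\le C\,\frac{\pi_0}{1-\pi_0}\,(1+M_m)\,m^{\xi_m-\kappa},
$$

*where $C$ depends only on $\alpha_0$ and $\psi_*$.*

(b) *If $r>2$ and $M_m=O(1)$, then $ERR(\widehat\alpha)\le\Psi_m$ for large $m$, with $\Psi_m$ as in (3.6).*

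The proof is in the Appendix.

Part (b) covers the case in which $\widehat\pi_0$ is bounded away from zero and $\widehat\gamma$ is bounded, uniformly in $m$. Such bounds are the sufficient condition offered in [2] for the moments to exist. When $\pi_0=1$, the latitude in $\delta_m$ allows $K_m\to1$, so that case of (3.6) gives no error control. Part (a) with $r=1$ needs nothing beyond the hypotheses of [2], but has the exponent $1/4$ in place of $1/3$.

For general $D$-valued statistics, neither the exponent $\kappa$ nor the condition $r>2$ can be improved. The following example uses identical null P values, a familiar device in work on dependent tests (see, e.g., Heesen and Janssen [5]).

**Example 3.2.** Fix $r\in[1,3]$ and $0<\xi<\kappa$. At the odd indices, let all P values equal one uniform variable $P_1$. At the even indices, let them have cdf $t^\xi$ and be independent of one another and of $P_1$. These P values are positively orthant dependent. They are also asymptotically stable, with all coefficients equal to $1$ and all exponents equal to $\xi$. Define

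$$
(\widehat\pi_0,\widehat\gamma):=
\begin{cases}
(1/2,\ 2m^{1/2-\kappa}), & \text{if }P_1\le2\alpha_0m^{-\kappa},\\
(1,1), & \text{otherwise.}
\end{cases}
$$

The Appendix verifies that $M_m=O(1)$ and $ERR(\widehat\alpha)\simeq2\alpha_0^{1-\xi}m^{\xi-\kappa}$. For $r=2$ this contradicts (3.6).

## 4. Concluding remarks

The two parts of Cheng's main theorem concern different factors of ERR. When all null hypotheses are true, only the probability of a rejection matters, and dependence enters there. Otherwise the stated bound already holds for $E[V]/E[S]$, which at a constant threshold is determined by the marginal distributions.

One question about the companion result is not settled here. Example 3.2 shows that (3.6) cannot be deduced from the range of the estimators and the finiteness of the three moments alone. The example does not use the particular spline estimator of [2]. For that estimator, without a moment bound of order above two, we have neither proved nor refuted (3.6).

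## Appendix

*Proof of Theorem 3.1.* Write $\alpha=\alpha^*_{cal}$.

(a) By (3.3), $\alpha=\alpha_0/m$. By (2.1) and positive orthant dependence, for large $m$,

$$
ERR(\alpha)\le1-\Pr\Big(\min_{i\le m}P_i>\alpha\Big)\le1-(1-\alpha_0/m)^m=:\Psi_m\longrightarrow1-e^{-\alpha_0}.
$$

(b) By (3.3), $\alpha\le\overline A\,m^{-1/3}\to0$. By (2.1), (2.2) and (3.4),

$$
ERR(\alpha)\le\frac{m_0\alpha}{m_1H_m(\alpha)}\le\frac{\psi_m}{\psi_*}\cdot\frac{m_0\alpha}{m_1H_m(\alpha)}=:\Psi_m\simeq\frac{\pi_0}{1-\pi_0}\,\psi_*^{-1}\alpha^{1-\xi_m}.
$$

Substituting (3.1) gives the stated expression. □

The remaining arguments use the bounds

$$
\frac{\alpha_0y}{2x}\le A(x,y)\le\frac{2\alpha_0y}{x^{3/2}},\qquad 0<x\le1\le y. \tag{A.1}
$$

To see these, note that the bracket in the definition of $A$ equals $(1+1/y)(1+y)^{1/y}/x\in[1,4/x]$. Its exponent lies in $(0,1/2)$, and $1/2<4^{-1/3}<1$.

*Proof of Theorem 3.2.* Put $c:=\min\{1,\alpha_0/2\}$, so that $\widehat A\ge c$ by (A.1). Let $m$ be large.

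(a) Since $B\le1$, we have $\widehat\alpha\ge c/m$. Thus (2.2) and (3.4) give

$$
E[S(\widehat\alpha)]\ge m_1H_m(c/m)\ge\tfrac12\,c\,\psi_*\,m_1\,m^{-\xi_m}.
$$

Next, $B\ge2/5$ on $D$, because either $y\ge2$ or $x\ge1/2$. There are two cases.

- If $\widehat\gamma\le\log m$, then (A.1) and $1/\widehat\pi_0\le\widehat\gamma$ give $\widehat\alpha\le2\alpha_0(\log m)^{5/2}m^{-2/5}\le m^{-\kappa}$, since $\kappa\le3/8$.
- If $\widehat\gamma>\log m$, then $B\ge\widehat\gamma/(2\widehat\gamma+1)\ge1/2-1/(4\log m)$, so $\widehat\alpha\le2\widehat A\,m^{-1/2}$.

For a null P value, Markov's inequality and the identity $r(1/2-\kappa)=\kappa$ therefore give

$$
\Pr(P_i\le\widehat\alpha)\le m^{-\kappa}+\Pr\big(2\widehat A>m^{1/2-\kappa}\big)\le(1+2^rM_m)\,m^{-\kappa}.
$$

Summing over the null hypotheses and applying (2.1) proves (a) with $C=16/(c\psi_*)$.

(b) Choose $\delta_m=\eta/3$, $\varepsilon_m=1/3$ and $\varepsilon'_m=\xi_m$. Since $c\le a_m\le1+M_m=O(1)$ and $0<\eta/3<1$, we have $K_m\to1$. If $\pi_0=1$, take $\Psi_m=1$.

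If $\pi_0<1$, let $\Psi_m$ be the second expression in (3.6). From $\widehat A\ge c\,\widehat A^{\xi_m}$ we get $a_{1m}/a_{2m}\ge c$, and hence

$$
\Psi_m\ge\frac{c}{2\psi_*}\,\frac{\pi_0}{1-\pi_0}\,m^{\xi_m-1/3}.
$$

For large $m$ this is at least the bound in (a), because $r>2$ implies $\kappa>1/3$. □

*Verification of Example 3.1.* Here $\pi_0=1/2+O(1/m)$, and $H_m(t)=2t-t^2+O(m^{-1}\log m)$ uniformly in $t$. Hence $Q_m$ converges uniformly to the strictly convex inverse of $(3t-t^2)/2$. It follows that $\tau\to5/8$, $Q_m(\tau)\to1/2$ and $b\to4/3$.

We first show that $\gamma$ is bounded. The exponent $1$ is infeasible in (3.2), since $Q_m(\tau)/\tau<1<b$. For an exponent $y>1$, the equalities in (3.2) give $a\tau^y=(b-1)/(y-1)$. The backbone at $\tau s$, $0\le s\le1$, is then

$$
sQ_m(\tau)-(b-1)h_y(s),\qquad h_y(s):=\frac{s-s^y}{y-1}.
$$

Thus $\gamma$ minimizes $L_m(y):=\|g_m-(b-1)h_y\|_1$ over feasible $y$, where $g_m(s):=sQ_m(\tau)-Q_m(\tau s)$. The functions $g_m$ converge uniformly to a function $g$ that is positive on $(0,1)$, by strict convexity. By dominated convergence,

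$$
(y-1)\big(\|g-h_y/3\|_1-\|g\|_1\big)\longrightarrow-1/6\qquad\text{as }y\to\infty.
$$

Fix $y_0\ge2$ with $\|g-h_{y_0}/3\|_1<\|g\|_1$. This exponent is feasible for large $m$, since its coefficient $a$ is positive and its coefficient $d$ tends to a point of $[4/15,4/5)$. If $\gamma\to\infty$ along a subsequence, then $L_m(\gamma)\to\|g\|_1>\lim L_m(y_0)$ along it, contradicting minimality.

So $\gamma$ is bounded, and by (A.1) so is $A(\pi_0,\gamma)$. Since $B(\pi_0,\gamma)=1/2+O(1/m)$, the threshold $\alpha=\alpha^*_{cal}$ has exact order $m^{-1/2}$. Therefore $H_m(\alpha)\simeq2\alpha$, and $E[V(\alpha)]/E[R(\alpha)]\to1/3$ by (2.2). Finally, independence gives $\Pr(R(\alpha)>0)\ge1-(1-\alpha)^m\to1$. □

*Verification of Example 3.2.* Put $p:=2\alpha_0m^{-\kappa}$ and let $m$ be large. On the event $\{P_1\le p\}$ we have $B=1/2$, and (A.1) gives

$$
2\alpha_0m^{1/2-\kappa}\le\widehat A\le12\alpha_0m^{1/2-\kappa}.
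$$

Hence $\widehat\alpha\ge p$ on this event. Off it, $\widehat A=\alpha_0$ and $\widehat\alpha=\alpha_0/m<p$. It follows that $M_m\le\alpha_0^r+O(pm^{\kappa})=O(1)$ and

$$
E[V(\widehat\alpha)]=m_0p,\qquad E[S(\widehat\alpha)]=m_1\big[(\alpha_0/m)^\xi+O(p)\big].
$$

Also $\Pr(R(\widehat\alpha)>0)\ge1-[1-(\alpha_0/m)^\xi]^{m_1}\to1$. Since $\xi<\kappa$ and $m_0\simeq m_1$, we obtain $ERR(\widehat\alpha)\simeq2\alpha_0^{1-\xi}m^{\xi-\kappa}$.

For $r=2$ we have $\kappa=1/3$. Then $a_{1m}\to\alpha_0$ and $a_m=a_{2m}\to\alpha_0^\xi$, and $0\le K_m\le1$ for large $m$. Every admissible choice in (3.6) therefore gives $\Psi_m\le(1+o(1))\,\alpha_0^{1-\xi}m^{\xi-1/3}$, and the right side is asymptotically half of $ERR(\widehat\alpha)$. □
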